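\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{The sample complexity of Mallows mixtures,\\ jointly in the number of components and the noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each member of a population holds one of $k$ rankings of $n$ items, and reports it with errors drawn from the Mallows model with a known dispersion $\phi$. How many reports are needed to recover the rankings and their proportions? How does this number grow when the population becomes more diverse and the reports become noisier at the same time? We determine the growth up to an absolute constant in the exponent. With $L=1/(1-\phi)$, we show that $k^{O(\log 2L)}\log n$ reports suffice for all $n$, $k$ and $\phi$, with no separation assumption. A parity construction shows that the exponent cannot be of smaller order. Earlier guarantees for general mixtures treated $k$ as a constant. The main step is a dimension-free inequality: Mallows noise shrinks the $\ell_1$ norm of a signed measure with $k$ atoms by a factor of at most $k^{O(\log 2L)}$. We also give an algorithm whose running time has an exponent of the same order in $k$.
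\end{abstract}

\section{Introduction}

Rankings are a basic form of data in voting, search, recommendation and preference learning. The people who supply them rarely share a single opinion. A standard analysis therefore (i) posits a few central rankings, (ii) treats each report as a noisy copy of one of them, and (iii) estimates the centers and their proportions. The classical noise model is that of Mallows (1957), in which every pair of items reported out of order costs a factor $\phi\in(0,1)$ in probability. The reports then have the distribution
\[
wM=\sum_\sigma w(\sigma)\,\mathrm{Mallows}(\sigma,\phi),
\]
where $w$ is an unknown distribution on at most $k$ rankings of $n$ items.

Chierichetti et al.\ (2015) showed that $w$ is identifiable, which also follows from a determinant formula of Zagier (1992). Awasthi et al.\ (2014) gave a polynomial-time algorithm for two components, and asked for one that is polynomial in both $n$ and $k$, possibly under non-degeneracy assumptions. Liu and Moitra (2018) handled every fixed $k$, in time $n^{\mathrm{poly}(k)}$. They allow unequal dispersions, and show that in that generality an exponential dependence on $k$ is necessary. De, O'Donnell and Servedio (2018) obtained $n^{O(\log k)}$ algorithms for several noise models that are invariant under conjugation, and left the Mallows model open.

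The closest work is that of Mao and Wu (2022), who, like us, take $\phi$ to be common and known. Write $L=1/(1-\phi)$. For fixed $k$ and weights bounded below, they show that $\mathrm{poly}(L)\log n$ samples suffice, where the polynomial depends on $k$. For equal weights, with both $n$ and $k$ fixed, they show that the sample complexity has order $L^{2\lfloor\log_2k\rfloor+2}$ as $L\to\infty$. These results do not determine the growth in $k$. The second also concerns only the limit in which reports are nearly uniform, whereas for $n\gg L$ the noise moves each item by about $L$ places and couples the errors at that scale.

Our main contribution is to determine the joint dependence on $k$ and $L$, uniformly in $n$. We prove that any two mixing distributions with at most $k$ atoms satisfy
\[
\|wM-w'M\|_1\ \ge\ k^{-O(\log 2L)}\,\|w-w'\|_1 .
\]
It follows that $k^{O(\log 2L)}\log n$ samples suffice, and the order of the exponent is optimal.

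The problem is a relative of population recovery for binary strings (Dvir et al., 2012). Under independent bit flips, the dependence on $k$ was reduced from $k^{O(\log k)}$ (Wigderson and Yehudayoff, 2016) to $k^{O(\log\log k)}$ (Lovett and Zhang, 2015) and then to a polynomial (De, Saks and Tang, 2016). We borrow two ideas from this literature. One, from Wigderson and Yehudayoff, is to isolate an atom by features on which it is in the minority. The other, from the last two papers, is to suppress distant atoms and expand around a reference atom. Those arguments rely on independent coordinates. The pairwise comparisons in a ranking are tied together by transitivity, and most of our work goes into creating independent pieces without losing a factor exponential in $L$.

Section 2 sets up notation and a family of partially denoised observations. Section 3 states the results. Section 4 works out the example that gives the lower bound, and Section 5 lists what remains open. The other proofs are in the appendices.

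\section{Background and approach}

\subsection{Background and notation}

A ranking is a word $\sigma=\sigma_1\cdots\sigma_n$ whose letters are distinct items. A permutation $\xi\in S_n$ acts on positions, by $(\sigma\xi)_i=\sigma_{\xi(i)}$. Products of signed measures are convolutions, with the left factor acting first. The Mallows noise $M$ is the law on $S_n$ proportional to $\phi^{\mathrm{inv}(\xi)}$, where $\mathrm{inv}$ counts inversions. We observe $N$ independent draws from $wM$.

Throughout, $n,k\ge2$, the norm $\|\cdot\|$ is the $\ell_1$ norm, and
\[
L=\frac1{1-\phi},\qquad \lambda=\ln(2L),\qquad [m]=1+\phi+\cdots+\phi^{m-1}.
\]
Thus $\phi\le e^{-1/L}$ and $[m]\le L$. The letter $C$ denotes absolute constants, which may change from line to line.

We use two standard properties of a Mallows ranking $\pi$ with center $\sigma$.
\begin{enumerate}
\item[(M1)] The first letter of $\pi$ is $\sigma_i$ with probability $\phi^{i-1}/[n]$. Given this letter, the rest of $\pi$ is a Mallows ranking centered at the rest of $\sigma$. The mirror statement holds from the right.
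\item[(M2)] If $\sigma$ is split into intervals, the orders that $\pi$ induces on them are independent Mallows rankings. They are also independent of the pattern in which $\pi$ interleaves the intervals.
\end{enumerate}
By (M1), the next letter lies beyond the first $u$ remaining letters with probability at most $\phi^u$. Summing over the first $\ell$ letters gives
\begin{equation}\label{eq:tail}
\P[\text{one of $\pi_1,\dots,\pi_\ell$ is some $\sigma_i$ with $i\ge j$}]\le L\phi^{\,j-\ell}.
\end{equation}

\subsection{Partial denoising by sorting blocks}

A \emph{cut} $t\in\{0,\dots,n\}$ is the gap after position $t$; the cuts $0$ and $n$ have no effect. A set $T$ of cuts divides the positions into \emph{blocks}. Imagine that an oracle sorts each block of $\pi$ according to the true center. With no cuts we then see the center, and with all cuts we see $\pi$.

For $S\subseteq T$, let $R_{S,T}$ be the law proportional to $\phi^{\mathrm{inv}(\xi)}$ on permutations that preserve each block of $S$ and increase on each block of $T$. It describes independent Mallows noise within the blocks of $S$, followed by sorting within the blocks of $T$. Inversions add in the factorization into minimal coset representatives (Bj\"orner and Brenti, 2005, Section 2.4), so
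\begin{equation}\label{eq:chain}
R_{S,T}R_{T,U}=R_{S,U}\qquad(S\subseteq T\subseteq U).
\end{equation}
For general $T$ we set $R_{S,T}=R_{S,S\cup T}$. We write
\[
\|f\|_{S,T}=\|fR_{S,T}\|,\qquad \|f\|_T=\|f\|_{\emptyset,T}.
\]
These quantities can only decrease as cuts are added to $T$. In particular, $\|f\|_T$ runs from $\|f\|$ down to $\|fM\|$.

Sorting preserves sparsity in the following sense. Suppose that $f$ has at most $k$ atoms. Write $fR_{\emptyset,T}=\sum_Wg_W$, where $W$ records the set of items in each block. A center and $W$ determine the sorted word, so each $g_W$ has at most $k$ atoms. Further cuts do not change $W$, and therefore
\begin{equation}\label{eq:split}
\|f\|_U=\sum_W\|g_W\|_{T,U}\qquad(U\supseteq T).
\end{equation}

\section{Main results}

We first state the stability inequality and outline its proof. We then draw its statistical and algorithmic consequences.

\subsection{Stability of sparse mixtures}

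\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For all $n,k\ge2$, all $\phi\in(0,1)$, and every signed measure $f$ on at most $k$ rankings of $n$ items,
\[
\|fM\|\ \ge\ k^{-C\lambda}\,\|f\| .
\]
\end{theorem}

The proof is in Appendix A. It shortens the blocks in three stages:
\begin{enumerate}
\item from length $n$ to length $O(L\lambda)$;
\item from length $O(L\lambda)$ to length $O(L)$;
\item from length $O(L)$ to single positions.
\end{enumerate}
Each stage begins by adding cuts at random, in continuous time. Since there are only $k$ atoms, positive and negative mass cancel at a rate proportional to $\log k$, whatever the value of $n$ (Lemmas \ref{lem:indep} and \ref{lem:peel}). A few blocks remain too long. If such blocks are rare compared with the cost of undoing cuts in them, they can all be cut at the price of squaring the bound (Lemma \ref{lem:rare}).

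The first stage is the delicate one. For an arbitrary signed measure, our bound on the cost of undoing one cut is $e^{O(L)}$ (Lemma \ref{lem:cut}). Used alone, this would give an exponent polynomial in $L$. Lemmas \ref{lem:sparse} and \ref{lem:many} show that on sparse measures each cut costs only $O(L)$, apart from a single factor $k^{O(\lambda)}$ that is shared by all the cuts.

\subsection{Sample complexity}

\begin{theorem}\label{thm:sample}
Let $\varepsilon,\delta\in(0,1/2]$.
\begin{enumerate}
\item (Upper bound) There is an estimator $\widehat w$ such that, for every $w$ with at most $k$ atoms, $\|\widehat w-w\|\le\varepsilon$ with probability at least $1-\delta$, provided that
\[
N\ \ge\ k^{C\lambda}\,\varepsilon^{-2}\ln(1/\varepsilon)\ln(n/\delta).
\]
\item (Lower bound) Let $r=\lfloor\log_2k\rfloor+1$ and $n\ge2r$. Any estimator that achieves $\|\widehat w-w\|<1$ with probability at least $3/4$ for every such $w$ needs
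\[
N\ \ge\ \tfrac14(2L-1)^{2r}.
\]
For $\phi\ge1/2$ this is at least $k^{\lambda}/4$.
\end{enumerate}
\end{theorem}

Part 1 is proved in Appendix B.1. It requires neither a distance between the centers nor a lower bound on the weights. Part 2 is a nonasymptotic form of the lower bound of Mao and Wu (2022), and Section 4 recalls the short argument. For $\phi\ge1/2$ and $n\ge2r$, the two parts give a sample complexity of
\[
k^{\Theta(\log L)}=L^{\Theta(\log k)}
\]
at constant accuracy, up to the factor $\ln n$.

\subsection{Efficient recovery}

The estimator above searches a large class. With a lower bound on the weights, the search can be avoided. We count arithmetic operations on real numbers and tosses of biased coins at unit cost.

\begin{theorem}\label{thm:time}
Let $\varepsilon,\delta\in(0,1/2]$, and suppose that $w$ has at most $k$ atoms, each of weight at least $\varepsilon$. There is an algorithm that, with probability at least $1-\delta$, finds the centers exactly and the weights to within $\varepsilon$ in $\ell_1$. It uses
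\[
N=e^{CL^3}k^{C\lambda}\varepsilon^{-2}\ln(n/\delta)
\]
samples and expected time $N\cdot\mathrm{poly}(n)$.
\end{theorem}

The proof is in Appendix B.2. The degree in $n$ is absolute, and the degree in $k$ grows only logarithmically with the noise. The factor $e^{CL^3}$ depends on neither $n$ nor $k$.

\section{An exactly solvable example}

Let $r$ and $n$ be as in part 2 of Theorem \ref{thm:sample}. For $A\subseteq\{1,\dots,r\}$, let $\sigma_A$ be the identity ranking with the pairs $(2i-1,2i)$, $i\in A$, transposed. Let $w_+$ and $w_-$ be uniform on the rankings with $|A|$ even and odd, respectively. Each has $2^{r-1}\le k$ atoms, and $\|w_+-w_-\|=2$.

By (M2), only the orders within the $r$ pairs carry information about $A$. These orders are independent, and each differs from the center with probability $\phi/(1+\phi)$. Put $\mu=(1-\phi)/(1+\phi)=1/(2L-1)$. With respect to their average, the laws $w_\pm M$ have densities $1\pm\mu^r\chi$, where $\chi\in\{-1,1\}$ is the parity of the observed transpositions. Hence
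\[
\|(w_+-w_-)M\|=\mu^r\,\|w_+-w_-\|,
\]
so the exponent in Theorem \ref{thm:main} has the right order.

The Hellinger affinity of the two laws is $(1-\mu^{2r})^{1/2}$. The total variation distance between their $N$-fold products is therefore at most $(N\mu^{2r})^{1/2}$. An estimator as in part 2 forces this distance to be at least $1/2$, so $N\ge\mu^{-2r}/4$. For $L\ge2$ we have $(2L-1)^{2r}\ge(2L)^r\ge k^\lambda$. This proves part 2.

\section{Concluding remarks}

We have shown that the parity example is, up to a constant in the exponent, the hardest Mallows mixture at every noise level $\phi\ge1/2$. This remains true when the number of items is far larger than the range of the noise. Three questions are left open.

First, we have not optimized the constant in Theorem \ref{thm:main}, and our proof gives a large one. The high-noise limit of Mao and Wu (2022) suggests that the leading term of the exponent of $k$ in the sample complexity is $2\log_2L$.

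Second, the factor $e^{CL^3}$ in Theorem \ref{thm:time} is not needed statistically. We do not know whether time $k^{O(\lambda)}\mathrm{poly}(n/\varepsilon)$ is achievable.

Third, we assume that the dispersion is common and known. The lower bound of Liu and Moitra (2018) limits what is possible for unequal dispersions. Our methods do not address a common but unknown one.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Awasthi, P., Blum, A., Sheffet, O. and Vijayaraghavan, A. (2014). Learning mixtures of ranking models. \emph{NeurIPS}. arXiv:1410.8750.
\item Bj\"orner, A. and Brenti, F. (2005). \emph{Combinatorics of Coxeter Groups}. Springer.
\item Chierichetti, F., Dasgupta, A., Kumar, R. and Lattanzi, S. (2015). On learning mixture models for permutations. \emph{ITCS}.
\item De, A., O'Donnell, R. and Servedio, R. (2018). Learning sparse mixtures of rankings from noisy information. arXiv:1811.01216.
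\item De, A., Saks, M. and Tang, S. (2016). Noisy population recovery in polynomial time. \emph{FOCS}. arXiv:1602.07616.
\item Devroye, L. and Lugosi, G. (2001). \emph{Combinatorial Methods in Density Estimation}. Springer.
\item Dvir, Z., Rao, A., Wigderson, A. and Yehudayoff, A. (2012). Restriction access. \emph{ITCS}.
\item Liu, A. and Moitra, A. (2018). Efficiently learning mixtures of Mallows models. \emph{FOCS}. arXiv:1808.05731.
\item Lovett, S. and Zhang, J. (2015). Improved noisy population recovery, and reverse Bonami--Beckner inequality for sparse functions. \emph{STOC}.
\item Mallows, C. L. (1957). Non-null ranking models. I. \emph{Biometrika} 44, 114--130.
\item Mao, C. and Wu, Y. (2022). Learning mixtures of permutations: groups of pairwise comparisons and combinatorial method of moments. \emph{Annals of Statistics} 50. arXiv:2009.06784.
\item Wigderson, A. and Yehudayoff, A. (2016). Population recovery and partial identification. \emph{Machine Learning} 102, 29--56.
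\item Zagier, D. (1992). Realizability of a model in infinite statistics. \emph{Communications in Mathematical Physics} 147, 199--210.
\end{list}}

\appendix

\section{Proof of Theorem \ref{thm:main}}

Throughout this appendix, $f$ has at most $k$ atoms and $\|f\|=1$. We write $T+t$ for $T\cup\{t\}$.

\subsection{Adding cuts at random}

\begin{lemma}\label{lem:indep}
If $T$ contains each cut independently with probability $1-e^{-s}$, then $\E\|f\|_T\ge k^{-12sL\lambda}$.
\end{lemma}

\begin{proof}
Let each absent cut appear at rate one, for time $s$. By \eqref{eq:split} and Gr\"onwall's inequality, it suffices to show that
\begin{equation}\label{eq:rate}
\sum_{t\notin T}\bigl(1-\|g\|_{T,T+t}\bigr)\le12L\lambda\ln k
\end{equation}
for every $T$ and every $g$ with at most $k$ atoms and $\|g\|=1$.

Arrange the atoms in their prefix tree, with masses $|g|$. Let the node $v$ have mass $m_v$ and branch on position $i(v)$. Let its heaviest child carry a fraction $1-x_v$ of its mass. For $\xi\sim R_{T,T+t}$, put $p_{t,i}=\P[\xi(i)\ne i]$. By \eqref{eq:tail} and its mirror image, $p_{t,i}\le L\phi^{i-t}$ for $i>t$, and $p_{t,i}\le L\phi^{t+1-i}$ for $i\le t$.

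Fix $t$, and give each pair $(z,\xi)$ the signed mass $g(z)R_{T,T+t}(\xi)$. At each node $v$, delete the lighter of two sets of pairs:
\begin{itemize}
\item those with $z$ below a child of $v$ other than the heaviest;
\item those with $z$ below $v$ and $\xi(i(v))\ne i(v)$.
\end{itemize}
Suppose that $(z,\xi)$ and $(z',\xi')$ survive, and that $z\ne z'$ separate at $v$. Then the second set was deleted at $v$, so both permutations fix $i(v)$ and $z\xi\ne z'\xi'$. The surviving pairs therefore do not cancel, and
\[
1-\|g\|_{T,T+t}\le2\sum_vm_v\min(x_v,p_{t,i(v)}).
\]
For $0<x\le1$,
\[
\sum_t\min(x,p_{t,i})\le2\int_0^\infty\min(x,Le^{-u/L})\,du=2Lx\bigl(1+\ln(L/x)\bigr).
\]
The entropy $H_v$ of the branching at $v$ is at least $x_v\ln(1/x_v)$, and also at least $-\ln(1-x_v)\ge x_v$. By the chain rule, $\sum_vm_vH_v\le\ln k$. The left side of \eqref{eq:rate} is thus at most $4L(2+\ln L)\ln k\le12L\lambda\ln k$.
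\end{proof}

\begin{lemma}\label{lem:peel}
Let the blocks of $T$ have length at most $B$, where $B\ge L$, and let $a\ge1$. There is a random $T'\supseteq T$ that splits each block into singletons followed by one, possibly empty, \emph{core}. The core lengths are independent, each is at least $m$ with probability at most $e^{-am}$, and
\[
\E\|f\|_{T'}\ge k^{-C(aB/L+\ln B)}\|f\|_T .
\]
\end{lemma}

\begin{proof}
Initially each block is a core. A core of length $m$ has its first position cut off at rate $[m]$. By (M1), its $i$th letter is then moved to the front and cut off at rate $\phi^{i-1}\le1$.

Consider one measure $g=g_W$ from \eqref{eq:split}. Separate its atoms by a binary decision tree of pairwise comparisons. Order the leaves so that, at each node, the side with more atoms comes first, breaking ties arbitrarily. When an item $b$ is cut off, two atoms merge only if they agree after $b$ is deleted. The loss of norm in such a class is at most twice the mass of its members other than the first.

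If $z$ is not first in its class, then $z$ takes the later side at a node whose comparison involves $b$. But $z$ takes the later side at no more than $\log_2k$ nodes. So this happens for at most $2\log_2k$ items $b$, and the norm is lost at rate at most $4\log_2k\,\|g\|$. After time $s$ we obtain $\E\|f\|_{T'}\ge e^{-4s\log_2k}\|f\|_T$.

Take $s=2(1+\ln B+B/L)+4aB/L$. Note that $1/[i]=1/L+\phi^i/[i]\le1/L+1/i$. The time until a core is shorter than $m$ is at most a sum of independent exponential variables with rates $[i]$, $m\le i\le B$. Chernoff's bound with parameter $[m]/2$ shows that it exceeds $s$ with probability at most
\[
\exp\Bigl(-[m]s/2+[m]\sum_{i\le B}1/[i]\Bigr)\le e^{-2a[m]B/L}\le e^{-am}.
\]
The last step uses $[m]\ge\min(m,L)/2\ge mL/(2B)$.
\end{proof}

\subsection{Cutting rare blocks}

Let $T$ be a random set of cuts, with some of its blocks \emph{marked}. Assume that, given the lengths and marks of the blocks to its left, the next block is marked and has length $\ell$ with probability at most $\eta_\ell$. Obtain $T'$ by adding random cuts inside each marked block, independently, with a law that depends only on the length of the block.

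\begin{lemma}\label{lem:rare}
Suppose that numbers $\Gamma,\kappa_\ell\ge1$ satisfy the following two conditions.
\begin{enumerate}
\item[(a)] Concatenate any blocks whose lengths $\ell_1,\dots,\ell_r$ can be marked. Let $S$ be their boundaries, and let $U$ be the random cuts added to them. Then every signed measure $v$ on at most $k$ words of this total length satisfies $\E\|v\|_{S,U}\ge\|v\|/(\Gamma\prod_b\kappa_{\ell_b})$.
\item[(b)] $\sum_\ell\eta_\ell\kappa_\ell e^{\ell/L}\le1/(144L^5)$.
\end{enumerate}
Then $\E\|f\|_{T'}\ge(\E\|f\|_T)^2/(k^2\Gamma)$.
\end{lemma}

\begin{proof}
Given $T$ and the marks, let $Y$ record the item sets of all blocks and the sorted orders of the unmarked blocks. Let $P_\sigma(Y)$ be its probability under the center $\sigma$. Let $D(\sigma,\tau)$ be the set of marked blocks on whose items $\sigma$ and $\tau$ induce different orders, and put $\Lambda(\sigma,\tau)=\prod_{b\in D(\sigma,\tau)}9\kappa_{\ell_b}$.

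\medskip\noindent\emph{Step 1: two centers.} We claim that
\begin{equation}\label{eq:pair}
\E\sum_Y\sqrt{P_\sigma(Y)P_\tau(Y)}\;\Lambda(\sigma,\tau)\le1 .
\end{equation}
Reveal the blocks from left to right, using (M1). Let $j$ be the first position at which the remaining parts of $\sigma$ and $\tau$ differ, with $j=\infty$ if they agree. Set
\[
\theta=1-\frac1{2L}\ge\phi,\qquad V(j)=1-\frac{\theta^j}{4L^3}.
\]
We show, by induction on the number of remaining items, that the conditional expectation of the remaining factors in \eqref{eq:pair} is at most $V(j)$. For $j=\infty$ it equals $1$.

Suppose that $j<\infty$ and that the next block has length $\ell$. Let $A$ be the event that this block uses only the first $j-1$ remaining letters. Each outcome in $A$ has the same probability under both centers, and replaces $j$ by $j-\ell$.

Suppose that the block is unmarked. From the sorted block one can simulate its unsorted version, by \eqref{eq:chain}. On $A^c$, this gives the first reported letter that lies outside the common prefix. By (M2), conditionally on $A^c$, this letter is distributed as the first letter of a Mallows ranking of the tail. The two tails have the same length $m$ and begin with different letters. Each of these two letters has probability $1/[m]$ under one center and at most $\phi/[m]$ under the other. By data processing, the conditional Hellinger affinity on $A^c$ is at most
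\[
1-(1-\sqrt\phi)^2/[m]\le1-1/(4L^3)=V(0).
\]
An unmarked block therefore gives at most
\[
\P[A]\,V(j-1)+\P[A^c]\,V(0)\le V(j-1)=V(j)-\frac{\theta^{j-1}}{8L^4}.
\]

A marked block gives at most $V(j)+9\kappa_\ell\P[A^c]$. By \eqref{eq:tail}, $\P[A^c]\le L\theta^{j-\ell}\le L\theta^je^{\ell/L}$. By (b), the expected excess over $V(j)$ from marked blocks is at most $\theta^j/(16L^4)$, and the next block is unmarked with probability at least $1/2$. The average is thus at most $V(j)$, which proves \eqref{eq:pair}.

\medskip\noindent\emph{Step 2: expansion around a reference.} Fix $T$, the marks and $Y$. Let $z(\sigma)$ be the tuple of orders induced by $\sigma$ on the marked blocks. Put $a_\sigma=f(\sigma)P_\sigma(Y)$ and $g=\sum_\sigma a_\sigma\delta_{z(\sigma)}$. Let $K$ be the product Markov kernel that draws the new cuts, applies them, and records their positions. Then
\[
\E\|f\|_T=\E\sum_Y\|g\|,\qquad \E\|f\|_{T'}=\E\sum_Y\|gK\|.
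\]

Choose an atom $\tau$ of $f$ that maximizes $P_\tau(Y)$, and put $z^*=z(\tau)$. In each coordinate write $\delta_{z_b}=\delta_{z_b^*}+(\delta_{z_b}-\delta_{z_b^*})$, and expand the product. This gives
\[
\|g\|\le\sum_I2^{|I|}\|g_I^*\|.
\]
Here $I$ runs over sets of marked blocks, and $g_I^*$ is the marginal of $g$ on $I$, restricted to the points that differ from $z^*$ in every coordinate of $I$.

We bound $\|g_I^*\|$ in two ways. Condition (a), applied to the marginal, gives $\Gamma\|gK\|\prod_{b\in I}\kappa_{\ell_b}$. The triangle inequality gives $\sum_{\sigma:D(\sigma,\tau)\supseteq I}|a_\sigma|$. Taking the geometric mean and summing over $I$, we obtain
\[
\|g\|\le\sqrt{\Gamma\|gK\|}\sum_\sigma\sqrt{|a_\sigma|}\prod_{b\in D(\sigma,\tau)}\bigl(1+2\sqrt{\kappa_{\ell_b}}\bigr)
\le\Bigl(k\Gamma\|gK\|\sum_\sigma|a_\sigma|\Lambda(\sigma,\tau)\Bigr)^{1/2}.
\]
The choice of $\tau$ gives $|a_\sigma|\le|f(\sigma)|\sqrt{P_\sigma(Y)P_\tau(Y)}$. Summing \eqref{eq:pair} over the at most $k$ possible references yields $\E\sum_Y\sum_\sigma|a_\sigma|\Lambda(\sigma,\tau)\le k$. The lemma now follows from the Cauchy--Schwarz inequality.
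\end{proof}

\subsection{A single cut}

A cut at a suitable random position can be made with independent coins. Fix a word of length $m$ and an integer $0\le c\le m$, and put $y_i=\phi^{|i-c-1/2|}$. Letter $i$ belongs by default to the left pile if $i\le c$, and to the right pile otherwise. Independently, it \emph{crosses} to the other pile with probability $y_i/(1+y_i)$. Each pile keeps the original order.

The odds that letter $i$ goes left are $\phi^{i-c-1/2}$. Hence, given the size $t$ of the left pile, the two piles are distributed as the result of cutting the word at $t$. Since $\sum_iy_i\le2L$ and $|t-c|$ is at most the number of crossings,
\begin{equation}\label{eq:mgf}
\E e^{|t-c|}\le e^{4L}.
\end{equation}

\begin{lemma}\label{lem:cut}
For every signed measure $g$, all $S$ and $T$, and every cut $c$, there is a cut $t$ with $|t-c|\le10L$ and $\|g\|_{S,T+t}\ge e^{-6L}\|g\|_{S,T}$.
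\end{lemma}

\begin{proof}
Put $u=gR_{S,T}$. Apply the coins in a block of $S\cup T$ that contains $c$, numbering positions within that block. Let $p_i$ be the probability that letter $i$ goes left, and let $\rho_i$ move the letter in position $i$ to the front of the block. The product
\begin{equation}\label{eq:G}
G=\prod_{i=1}^m\bigl(p_i+(1-p_i)\rho_i\bigr)
\end{equation}
produces the reversed right pile followed by the left pile. (Products of this shape appear in Zagier, 1992.) By the triangle inequality, the $i$th factor retains at least a fraction $|2p_i-1|=(1-y_i)/(1+y_i)$ of the norm of any signed measure. Moreover,
\begin{equation}\label{eq:prod}
\sum_{j\ge0}\ln\frac{1+\phi^{j+1/2}}{1-\phi^{j+1/2}}
\le\sum_{r\ \mathrm{odd}}\frac1{r\sinh(r/(2L))}\le\frac{\pi^2L}4\le\frac{5L}2 .
\end{equation}
Hence $\E\|g\|_{S,T+t}\ge\|uG\|\ge e^{-5L}\|u\|$. By \eqref{eq:mgf}, the values with $|t-c|>10L$ contribute at most $e^{-6L}\|u\|$. Finally, $e^{-5L}-e^{-6L}\ge e^{-6L}$.
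\end{proof}

Now let $K(\sigma,o)$ be the probability that the coins turn the word $\sigma$ into the pair of piles $o$. For each $\sigma$ add one more outcome, ``$\sigma$ uncut'', to which $K$ gives weight $e^{-6L}$ from $\sigma$ and weight zero from every other word. For a probability distribution $q$ on words of length $m$, put $q(o)=q\{\sigma:K(\sigma,o)>0\}$. The next lemma says that whatever a cut loses in norm, it recovers by ruling out atoms.

\begin{lemma}\label{lem:sparse}
Let $L\ge2$, $m\ge2$ and $\alpha\ge768\log_2(800m^4)$. For every $q$, and every signed measure $u$ carried by the support of $q$,
\[
\sum_{o:\,q(o)>0}q(o)^{-\alpha}\,|uK(o)|\ \ge\ \tfrac14\|u\|_\infty .
\]
\end{lemma}

\begin{proof}
We may assume that $u\ne0$. Since $L\ge2$, we have $\phi^L\ge1/4$. For $F\subseteq\{1,\dots,m\}$, write $y(F)=\sum_{i\in F}y_i$. Let $\mathcal C(\sigma,F)$ be the set of rearrangements of $\sigma$ that keep $\sigma_i$ before $\sigma_{i+1}$ whenever $i,i+1\in F$. With $\beta=2\log_2(800m^4)$, define, on the support of $q$,
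\[
\omega(\sigma)=\max_F\ q(\mathcal C(\sigma,F))^{-\beta}e^{-y(F)/8}\ \ge1 .
\]
Choose $x$ to maximize $\omega(x)|u(x)|$, and let $F$ attain $\omega(x)$. Put $\mathcal C_0=\mathcal C(x,F)$. Since $\alpha\ge384\beta$,
\begin{equation}\label{eq:level}
q(\mathcal C_0)^{-\alpha}|u(x)|\ge e^{48y(F)}\omega(x)|u(x)|\ge e^{48y(F)}\|u\|_\infty .
\end{equation}

\medskip\noindent\emph{Step 1: a favorable event.} Let $c'$ be the least integer $c'\ge c$ such that $c'$ and $c'+1$ are not both in $F$. Then $(c,c']\subseteq F$.

If $c'-c>L/4$, then $F$ contains more than $L/4$ positions with $y_i\ge\phi^{L/2}\ge1/2$. So $48y(F)\ge6L$, and by \eqref{eq:level} the outcome ``$x$ uncut'' alone proves the lemma. Assume from now on that $c'-c\le L/4$.

Run the coins on $x$. Let $A$ be the event that each letter $i\in F$ goes left exactly when $i\le c'$. The letters in $(c,c']$ must cross, and they have $y_i\ge2^{-1/2}$. The other letters of $F$ must not cross. Each requirement has probability at least $e^{-2y_i}$, so $\P[A]\ge e^{-2y(F)}$.

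On $A$, adjacent positions of $F$ go to the same pile. Only words in $\mathcal C_0$ can then produce the outcome $o$, so $q(o)\le q(\mathcal C_0)$. Given $A$, the coins outside $F$ are still independent with their original laws.

\medskip\noindent\emph{Step 2: interference from one word.} Fix $\sigma\in\mathcal C_0$. Join $i$ and $j$ if $\sigma$ and $x$ order the items $x_i,x_j$ differently. The connected components of this inversion graph are intervals, and each holds the same items in $\sigma$ as in $x$. Call those with at least two elements the \emph{components} of $\sigma$, and let $J_\sigma$ be their union. We claim that
\begin{equation}\label{eq:interfere}
\E\Bigl[\sqrt{K(\sigma,o)/K(x,o)}\ \Big|\ A\Bigr]\le e^{-y(J_\sigma\setminus F)/8}.
\end{equation}

If $K(\sigma,o)>0$, every inverted pair is split between the piles. Each component then admits at most two assignments to the piles, and they are complementary. If the component meets $F$, at most one of them is compatible with $A$.

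For such an outcome, $K(\sigma,o)/K(x,o)=\phi^{s(\sigma)-s(x)}$. Here $s(z)$ is the sum of $i-c'-1/2$ over those $i\in J_\sigma$ for which $z_i$ is in the left pile. Let $s_0$ be the sum of all the negative numbers $i-c'-1/2$ with $i\in J_\sigma$. Then $s(\sigma)\ge s_0$, while $s(x)-s_0$ is the sum of $|i-c'-1/2|$ over the crossing letters $i\in J_\sigma\setminus F$. Since $\phi^{-(c'-c)}\le\sqrt2$,
\[
\frac{K(\sigma,o)}{K(x,o)}\le\prod_{i\in J_\sigma\setminus F,\ i\text{ crosses}}\frac{\sqrt2}{y_i}.
\]
In the expectation \eqref{eq:interfere}, a letter $i\in J_\sigma\setminus F$ thus contributes a factor $a_i=1/(1+y_i)$ if it stays, and $b_i=2^{1/4}\sqrt{y_i}/(1+y_i)$ if it crosses. These satisfy
\[
a_i^2+b_i^2=\frac{1+\sqrt2\,y_i}{(1+y_i)^2}\le(1+y_i)^{-1/2}\le e^{-y_i/4}.
\]
A component $J$ contributes at most $\prod_{i\in J\setminus F}(a_i^2+b_i^2)^{1/2}$. This is clear if it has at most one admissible assignment. If it has two, then $J$ misses $F$ and $|J|\ge2$, and the bound follows by applying Cauchy--Schwarz to two of its letters. Multiplying over components proves \eqref{eq:interfere}.

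\medskip\noindent\emph{Step 3: summing over words.} We claim that
\begin{equation}\label{eq:row}
\sum_{\sigma\in\mathcal C_0,\ q(\sigma)>0}\sqrt{\omega(x)/\omega(\sigma)}\;e^{-y(J_\sigma\setminus F)/8}\le\frac98 .
\end{equation}
Put $H=16\ln(20m^2)$. Call an interval $I$ \emph{short} if $y(I\setminus F)\le H$, and \emph{long} otherwise. We may ask two kinds of question about $\sigma$:
\begin{itemize}
\item the order of $x_i$ and $x_j$, where $[i,j]$ is short;
\item the order of all the items $x_i$, $i\in J$, where $J$ is a component of $\sigma$.
\end{itemize}
Start from the class $\mathcal C_0$. Suppose that, for some question, the answer of $\sigma$ has conditional $q$-probability at most $1/2$ in the current class. Then record the question and the answer, and restrict the class to the words that give this answer. Repeat until no such question remains. The process ends because the class always contains $\sigma$. Let $\pi_1,\dots,\pi_d$ be the conditional probabilities of the recorded answers.

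The record and the list of long components determine $\sigma$. Indeed, at the end, $\sigma$ gives the strict majority answer of the final class to every permitted question. This fixes its order on each long component and on each pair that spans a short interval. Any other pair lies in no component, and so is not inverted.

Let $F'$ be the union of $F$, $J_\sigma$ and the short intervals $[i,j]$ in the record. If an interval lies in $F'$, so do the components that it meets. The items that $x$ places in this interval therefore occupy, in $\sigma$, positions within a single run of $F'$, and every word in $\mathcal C(\sigma,F')$ orders them as $\sigma$ does. Apply this to the recorded intervals, and to $[i,i+1]$ for $i,i+1\in F$. It follows that $\mathcal C(\sigma,F')$ is contained in the final class. Hence
\[
\omega(\sigma)\ge\omega(x)\,e^{-y(J_\sigma\setminus F)/8}\prod_{t=1}^d\pi_t^{-\beta}e^{-H/8}.
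\]
If $\sigma$ has $\nu$ long components, its term in \eqref{eq:row} is therefore at most
\[
e^{-\nu H/16}\prod_{t=1}^d\pi_t^{\beta/2}e^{H/16}.
\]

We sum this bound over all records and lists. In any class there are at most $m^2$ possible questions, and different answers to one question are disjoint events. So one step of the record has total weight at most $m^2\,2^{1-\beta/2}e^{H/16}=1/20$. The lists of long intervals have total weight at most $(1+e^{-H/16})^{m^2}\le e^{1/20}$. The sum is at most $\frac{20}{19}e^{1/20}<\frac98$, which proves \eqref{eq:row}.

\medskip\noindent\emph{Step 4: conclusion.} The term $\sigma=x$ in \eqref{eq:row} equals $1$. Put
\[
Z=\sum_{\sigma\ne x}\frac{|u(\sigma)|K(\sigma,o)}{|u(x)|K(x,o)}.
\]
The choice of $x$ gives $|u(\sigma)/u(x)|\le\omega(x)/\omega(\sigma)$. By \eqref{eq:interfere} and \eqref{eq:row}, $\E[\sqrt Z\mid A]\le1/8$. So $Z\le1/2$ with conditional probability at least $1/2$, and on these outcomes $|uK(o)|\ge|u(x)|K(x,o)/2$. They contribute at least $\frac14q(\mathcal C_0)^{-\alpha}|u(x)|e^{-2y(F)}$ to the sum in the lemma. Now apply \eqref{eq:level}.
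\end{proof}

\subsection{Many cuts}

Put $h=\lceil32L\lambda\rceil$. Consider a concatenation of blocks, each longer than $4h$, with boundaries $S$. Divide a block of length $\ell$ into $\lfloor\ell/(2h)\rfloor$ \emph{segments}, all of length $2h$ except the last, whose length is in $[2h,4h)$. Let $r$ be the total number of segments, and let $c_b$ be the cut $h$ positions after the start of segment $b$. Draw $t_b$ uniformly from the integers within $16L$ of $c_b$, independently, and write $\mathbf t=(t_1,\dots,t_r)$. These cuts leave pieces of length at most $4h$.

\begin{lemma}\label{lem:many}
Every signed measure $v$ with at most $k$ atoms satisfies
\[
\E\|v\|_{S,\mathbf t}\ge k^{-C\lambda}(e^{16}L)^{-r}\|v\| .
\]
\end{lemma}

\begin{proof}
Let $v\ne0$. For $S'\supseteq S$ define
\[
\Phi(S')=\max_{\mathbf t}\ e^{-\mathrm{pen}(\mathbf t)}\|v\|_{S',\mathbf t},\qquad
\mathrm{pen}(\mathbf t)=\sum_b\bigl(|t_b-c_b|-10L\bigr)_+,
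\]
where the maximum is over all $r$-tuples of cuts. Lemma \ref{lem:cut}, applied $r$ times, gives $\Phi(S')\ge e^{-6Lr}\|v\|>0$.

A maximizer has $|t_b-c_b|\le16L$ for every $b$. Otherwise we could remove $t_b$, replace it using Lemma \ref{lem:cut}, and increase the objective. The random tuple thus equals a given maximizer with probability at least $(33L)^{-r}$, and it suffices to show that
\begin{equation}\label{eq:Phi}
\Phi(S)\ge k^{-C\lambda}e^{-12r}\|v\|.
\end{equation}
For $L<2$ we have just done so. Assume that $L\ge2$, so that $h\ge32L$.

\medskip\noindent\emph{Step 1: noise confined to segments.} Let $S^*$ consist of all segment boundaries. Let $K_b$ be the kernel of Lemma \ref{lem:sparse} on segment $b$, centered at $c_b$. One value $\alpha=C\lambda$ serves for all segments. We claim that
\begin{equation}\label{eq:tensor}
\|v(K_1\otimes\cdots\otimes K_r)\|\ge4^{-r}|\mathrm{supp}\,v|^{-\alpha}\|v\|_\infty .
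\end{equation}
We use induction on $r$, the case $r=0$ being trivial. Write a word as $(z,z')$, where $z$ is its first segment. Let $q(z)$ be the fraction of the atoms that begin with $z$. For an outcome $o$ of $K_1$, the measure $v_o(z')=\sum_zv(z,z')K_1(z,o)$ has at most $q(o)|\mathrm{supp}\,v|$ atoms. Let $(z_0,z_0')$ attain $\|v\|_\infty$. By induction, the left side of \eqref{eq:tensor} is at least
\[
4^{1-r}|\mathrm{supp}\,v|^{-\alpha}\sum_{o:\,q(o)>0}q(o)^{-\alpha}|v_o(z_0')| .
\]
Lemma \ref{lem:sparse}, with $u=v(\cdot,z_0')$, completes the induction.

Next, split the left side of \eqref{eq:tensor} according to the set $O$ of uncut segments. It equals
\[
\sum_Oe^{-6L|O|}\,\E\|v\|_{S^*,(t_b)_{b\notin O}},
\]
where the $t_b$ now come from the coins. By Lemma \ref{lem:cut}, the factor $e^{-6L|O|}$ pays for cuts of zero penalty in the segments of $O$. By \eqref{eq:mgf}, $\E e^{(|t_b-c_b|-10L)_+}\le2$ for each of the other segments. The sum is therefore at most $3^r\Phi(S^*)$, and
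\[
\Phi(S^*)\ge12^{-r}k^{-\alpha-1}\|v\|.
\]

\medskip\noindent\emph{Step 2: removing a boundary.} Let $S\subseteq S'\subseteq S^*$ and $j\in S'\setminus S$. We show that $\Phi(S'\setminus\{j\})\ge\Phi(S')/2$. Since fewer than $r$ boundaries must be removed and $24\le e^{12}$, this proves \eqref{eq:Phi}.

Let $\mathbf t$ attain $\Phi(S')$. Removing $j$ merges two blocks of $S'$, whose letters we call left and right letters. By (M2), the noise on the merged block consists of independent noise on the two parts, followed by an independent interleaving. For a cut $t_b<j$ in the merged block, let $e_b$ count the right letters placed before it. For a cut $t_b>j$ in the merged block, let $e_b$ count the left letters placed after it. Put $\Psi=\sum_be_b$.

Fix the interleaving. Each piece between consecutive cuts consists of a consecutive piece of the noisy left part and a consecutive piece of the noisy right part. Sorting it amounts to sorting these two pieces and concatenating them. The conditional kernel is therefore $R_{S',U}$, for some set of cuts $U$, followed by a fixed permutation of positions.

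The set $U$ contains the tuple obtained from $\mathbf t$ by moving each $t_b$ in the merged block a distance $e_b$ away from $j$. By the maximality of $\mathbf t$, we have $\|v\|_{S',U}\le e^\Psi\|v\|_{S',\mathbf t}$. If $\Psi=0$, the conditional kernel is exactly $R_{S',\mathbf t}$. The triangle inequality now gives
\begin{equation}\label{eq:wall}
\|v\|_{S'\setminus\{j\},\mathbf t}\ge\bigl(\P[\Psi=0]-\E[e^\Psi;\Psi>0]\bigr)\|v\|_{S',\mathbf t}.
\end{equation}

Write $\Psi=\Psi_1+\Psi_2$, for the cuts to the left and to the right of $j$. By (M1), whatever the earlier positions hold, position $j+1-a$ holds a right letter with probability at most $\phi^a$. Each segment has one cut, at distance at least $h/2$ from its ends. So such a letter adds at most $2a/h$ to $\Psi_1$, and adds nothing if $a\le h/2$. Hence
\[
\E e^{2\Psi_1}\le\prod_{a>h/2}\bigl(1+\phi^ae^{4a/h}\bigr)\le\exp\bigl(3Le^{-h/(4L)}\bigr)\le\frac76 .
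\]
The same bound holds for $\Psi_2$, so $\E e^\Psi\le7/6$. As $\Psi$ is an integer, $\P[\Psi>0]\le1/6$ and $\E[e^\Psi;\Psi>0]\le1/3$. The factor in \eqref{eq:wall} is thus at least $1/2$.
\end{proof}

\subsection{Completion of the proof}

In each stage we bound an expectation over cut sets from below by $k^{-C\lambda}$, and then fix a cut set that attains the bound.

\medskip\noindent\emph{Stage 1.} Apply Lemma \ref{lem:indep} with $s=3/L$, which gives $\E\|f\|_T\ge k^{-36\lambda}$. Mark the blocks longer than $4h$, so that we may take $\eta_\ell=e^{-3(\ell-1)/L}$ for $\ell>4h$. Cut them as in Lemma \ref{lem:many}. Since $2h/L\ge16+\ln L$, condition (a) of Lemma \ref{lem:rare} holds with $\Gamma=k^{C\lambda}$ and $\kappa_\ell=e^{\ell/L}$. The sum in (b) is at most $e^3Le^{-4h/L}\le e^3L(2L)^{-128}$, which is small enough. We obtain $T_1$, with blocks of length at most $4h$, such that $\|f\|_{T_1}\ge k^{-C\lambda}$.

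\medskip\noindent\emph{Stage 2.} Apply Lemma \ref{lem:peel} to $T_1$, with $B=4h$ and $a=4$. This loses a factor $k^{C\lambda}$. Suppose that $\ell\ge2$ positions of a block of $T_1$ remain to be revealed, and let $X$ be the length of its core. The next block is that core with conditional probability
\begin{equation}\label{eq:hazard}
\P[X=\ell\mid X\le\ell]\le2e^{-a\ell}.
\end{equation}

Mark the cores longer than $31L$. In each, choose a cut set uniformly among those that leave pieces of length at most $31L$. A core of length $\ell$ has at most $2^\ell$ such sets. Lemma \ref{lem:cut}, applied at the multiples of $\lceil10L\rceil$ in each core in turn, finds such sets that lose a factor of at most $e^\ell$ per core. So (a) holds with $\Gamma=1$ and $\kappa_\ell=e^{2\ell}$. The sum in (b) is at most $\sum_{\ell>31L}2e^{-\ell}\le4e^{-31L}$, which is again small enough. We obtain $T_2$, with blocks of length at most $31L$, such that $\|f\|_{T_2}\ge k^{-C\lambda}$.

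\medskip\noindent\emph{Stage 3.} We first bound the cost of cutting a block of length $\ell$ completely. Let $Q(\sigma,\pi)=\phi^{d(\sigma,\pi)}$, where $d$ counts the pairs on which two orders of the $\ell$ items disagree. Select each pair of items independently with probability $1-\phi$, and call two orders equivalent if they agree on the selected pairs. Then $Q(\sigma,\pi)$ is the probability that $\sigma$ and $\pi$ are equivalent. An order is alone in its class whenever its $\ell-1$ adjacent pairs are selected. Hence
\[
u^{\mathsf T}Qu=\E\sum_{\text{classes}}\Bigl(\sum_{\sigma\in\text{class}}u(\sigma)\Bigr)^2\ge L^{-\ell}\|u\|_2^2 .
\]
The Mallows kernel is $Q$ divided by a number that is at most $\ell!$. Thus every $u$ satisfies
\[
\|uM\|\ge L^{-\ell}(\ell!)^{-3/2}\|u\|\ge(L\ell^2)^{-\ell}\|u\|.
\]
This bound holds for all signed measures, so it can be applied to one block at a time.

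Now apply Lemma \ref{lem:peel} to $T_2$, with $B=31L$ and $a=C_0\lambda$. Mark the cores of length at least two, and cut them completely. Condition (a) holds with $\Gamma=1$ and $\kappa_\ell=(961L^3)^\ell$. By \eqref{eq:hazard}, condition (b) holds once the absolute constant $C_0$ is large enough. Every cut is now present, so Lemma \ref{lem:rare} gives $\|fM\|\ge k^{-C\lambda}$. \qed

\section{Proofs of Theorems \ref{thm:sample} \& \ref{thm:time}}

\subsection{Proof of Theorem \ref{thm:sample}}

Part 2 was proved in Section 4. For part 1, put $\eta=\varepsilon(2k)^{-C\lambda}/16$, with $C$ from Theorem \ref{thm:main}. It suffices to find $\widehat w$ with at most $k$ atoms and $\|\widehat wM-wM\|\le16\eta$.

We first build a list of candidate centers. A Mallows ranking orders any pair as its center does with probability at least $1/2+1/(4L)$ (Mallows, 1957; see Mao and Wu, 2022, Section 1.3). Put $m=\lceil8L^2\ln(4kn^2/\delta)\rceil$, and draw $\lceil2mk/\eta\rceil$ samples. For each subset of $m$ samples, take the pairwise majority relation, and keep it if it is a ranking. The list has at most $(9k/\eta)^m$ members.

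By the Chernoff and Hoeffding bounds, the following holds with probability at least $1-\delta/2$. Every center of weight at least $\eta/k$ produces at least $m$ samples, and equals the pairwise majority of the first $m$ of them. All such centers are then on the list.

Let $\mathcal H$ consist of the distributions on at most $k$ listed rankings whose weights are multiples of $1/\lceil k/\eta\rceil$. Moving the mass of the lighter centers and rounding shows that $\mathcal H$ contains a point within $4\eta$ of $w$. Also $\ln|\mathcal H|\le Ckm\ln(k/\eta)$.

On a fresh sample, use the minimum distance estimate over $\{vM:v\in\mathcal H\}$. It satisfies
\[
\|\widehat wM-wM\|\le3\min_{v\in\mathcal H}\|vM-wM\|+4\Delta,
\]
where $\Delta$ is the largest error of the empirical measure on the sets $\{vM>v'M\}$, $v,v'\in\mathcal H$ (Devroye and Lugosi, 2001, Theorem 6.3). By Hoeffding's inequality, $C\eta^{-2}\ln(|\mathcal H|/\delta)$ samples give $\Delta\le\eta$ with probability at least $1-\delta/2$. The error is then at most $16\eta$. Since $k$ and $L$ are both at most $k^{C\lambda}$, the total sample size has the stated form. \qed

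\subsection{Proof of Theorem \ref{thm:time}}

We learn the prefixes of the centers one letter at a time, as Dvir et al.\ (2012) do for strings. To do so, we must first undo the noise that crosses the end of the prefix. Call a signed measure on $S_n$ \emph{$\Lambda$-samplable} if it equals $\Lambda\E[\chi\delta_\xi]$, where $\chi\in\{-1,0,1\}$ and $\xi\in S_n$ can be drawn in expected time $\mathrm{poly}(n,L)$. These constants multiply under products and average under mixtures. For a permutation $\rho$ and $|z|<1$, the measure $1-z\rho$ is $(1+|z|)$-samplable. Its inverse is $(1-|z|)^{-1}$-samplable, by the geometric series.

\medskip\noindent\emph{Step 1: undoing a prescribed cut.} Cutting off the first position of a block of length $m$ has kernel $b_m/[m]$, where $b_m=\sum_{i\le m}\phi^{i-1}\rho_i$. Let $\rho_m'$ move letter $m$ to position $2$. The relation $\rho_m\rho_{i+1}=\rho_i\rho_m'$ for $i<m$ gives an identity of Zagier (1992),
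\[
(1-\phi^{m-1}\rho_m)\,b_m=b_{m-1}\,(1-\phi^m\rho_m').
\]
Iterating it shows that the inverse of $b_m/[m]$ is samplable with constant
\[
L\prod_{i\ge1}\frac{1+\phi^i}{1-\phi^i}\le e^{4L},
\]
by \eqref{eq:prod}. The same holds for cutting off the last position.

Write $R_t=R_{\emptyset,\{t\}}$. By \eqref{eq:chain}, $R_{\emptyset,\{t,t+1\}}$ arises from either $R_t$ or $R_{t+1}$ by cutting off one position. Hence $R_t=R_jX_t$, where $X_t$ is $e^{4L|t-j|}$-samplable.

Take $G$ as in \eqref{eq:G}, with $m=n$ and $c=j$. Its inverse is $e^{5L}$-samplable. Also $G=\sum_tP(t)R_t\iota_t$, where $P$ is the law of the size of the left pile, which is computable by dynamic programming, and $\iota_t$ is a fixed permutation. Therefore
\[
R_j^{-1}=\sum_tP(t)\,X_t\,\iota_t\,G^{-1}.
\]
This is $\Lambda$-samplable with
\[
\Lambda=e^{5L}\,\E e^{4L|t-j|}\le e^{5L}\prod_{u\ge0}\bigl(1+e^{4L-u/L}\bigr)^2\le e^{CL^3}.
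\]

Let $M_j$ be independent Mallows noise on the first $j$ and the last $n-j$ positions, so that $M=R_jM_j$. Let $\vee$ denote the image of a measure under $\xi\mapsto\xi^{-1}$. This map reverses products and fixes $M$ and $M_j$, so $M(R_j^{-1})^\vee=M_j$.

Let $w_j$ be the law of the first $j$ letters of the center. Let $P_x$ be the Mallows law centered at a word $x$ of length $j$. Under $wM_j$, the first $j$ letters have law $\sum_xw_j(x)P_x$. For any function $\psi$ with values in $[0,1]$, each sample therefore yields an unbiased estimate of $\sum_xw_j(x)\E_{P_x}\psi$ that is bounded by $\Lambda$.

\medskip\noindent\emph{Step 2: extending the prefixes.} Suppose that the support of $w_{j-1}$ is known. List its at most $kn$ extensions by one letter, and group them by their sets of items. Each group has at most $k$ members, and the laws $P_x$ from different groups have disjoint supports.

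Within a group, put $\bar P=\sum_xP_x$. Let $\psi_x=P_x/\bar P$ on the support of $\bar P$, and $\psi_x=0$ elsewhere. The matrix $A(x,x')=\E_{P_{x'}}\psi_x$ is symmetric. By Cauchy--Schwarz and Theorem \ref{thm:main},
\[
v^{\mathsf T}Av=\sum_\pi\frac{(vM)(\pi)^2}{\bar P(\pi)}\ge\frac{\|vM\|^2}{k}\ge k^{-C\lambda}\|v\|_2^2 .
\]
Estimate the entries of $Aw_j$ by Step 1, and the entries of $A$ by simulation, to accuracy $\varepsilon k^{-C'\lambda}$ with $C'$ a large constant. Solving the linear system then gives every $w_j(x)$ to within $\varepsilon/(3k)$. Thresholding at $\varepsilon/2$ recovers the support of $w_j$.

The correct lists are not random. The same samples can therefore be used for all $j$, with a union bound over $\mathrm{poly}(n,k)$ estimates. By Hoeffding's inequality, $\Lambda^2k^{C\lambda}\varepsilon^{-2}\ln(n/\delta)$ samples suffice. At $j=n$ we obtain the centers and their weights. The expected work per sample is $\mathrm{poly}(n,k,L)$, and the factors of $k$ and $L$ are absorbed by enlarging $C$. \qed

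\end{document}
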